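# Loss aversion and cycles in the welfare ranking of policy interventions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner replaces the policy in force whenever a reform yields gains and losses of higher social value than its continuation would. The reform then becomes the reference for the next decision. This paper determines when such decisions can cycle. Policies are monotone schedules of an individual state, and consecutive states are conditionally i.i.d. with a smooth, rapidly decreasing joint density. For every continuous value function $v$ of subquadratic growth with $v(0)=0$, there is no cycle of $n$ policies if and only if
$$v(x)+v(-x)+i\cot(\pi/n)\{v(x)-v(-x)\}$$
is the logarithm of an infinitely divisible characteristic function. The condition does not depend on how persistent the states are. Among S-shaped value functions, only piecewise linear ones can avoid all cycles, however large loss aversion is. For the Tversky–Kahneman value function the shortest cycle has exactly seven policies. The theorem also characterizes the gain–loss functions for which every menu of $n$ bounded lotteries has a Kőszegi–Rabin personal equilibrium, when consumption utility is linear.

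> *… benefits ought to be given little by little, so that the flavour of them may last longer.*
>
> Niccolò Machiavelli, The Prince

## 1 Introduction

Classical welfare analysis assigns a number to each distribution of outcomes (Atkinson, 1970), so its comparisons cannot cycle. Firpo, Galvao, Kobus, Parker and Rosa-Dias (2020) argue that a planner often has reason to evaluate gains and losses instead, using a loss-averse value function. Their application compares income changes under a new welfare program with income changes under a continuation of the old one.

Both sets of changes are measured from incomes under the old program. Once a reform is adopted, the reference moves. This raises a question that comes before estimation and testing: *for which value functions do these comparisons rank policies at all?* If the comparisons cycle, a menu may contain no policy that survives its own evaluation. A sequence of approved reforms can even leave everyone poorer.

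This paper makes two main contributions. The first is an exact answer for every cycle length $n$. It applies to continuous value functions of subquadratic growth, in a smooth permanent–transitory model of mobility. Theorem 3.1 shows that cycles of length $n$ are absent exactly when an explicit transform of the value function is the exponent of an infinitely divisible law. Within this model, the degree of mobility is irrelevant. For strictly increasing value functions there is also a dichotomy. Either every approved reform raises an explicit reference-free index, or approved reforms lead from any policy to any other.

The second contribution concerns the S-shaped value functions of prospect theory, in the same model. Avoiding cycles of length $n\ge3$ requires that sensitivity to a change of size $x$ fall no faster than $x^{-2/n}$, and this exponent is sharp. No amount of loss aversion relaxes the requirement. For power value functions the shortest cycle has a closed form, which equals seven at the estimates of Tversky and Kahneman (1992). Cycles of the same length remain when persistence is only known to lie in an interval, for example a Gaussian correlation in $[0,0.99]$.

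The closest earlier work studies reference-dependent choice. Munro and Sugden (2003) impose the absence of cycles as an axiom, and Sagi (2006) shows that many models violate a related no-regret condition. With independent states, the comparison studied here is the one that defines personal equilibrium in Kőszegi and Rabin (2006, 2007). Freeman (2013) introduces a no-cycle condition for that model. He shows that it holds for piecewise linear loss aversion and can fail otherwise. To my knowledge, neither the class of value functions satisfying it nor the length of the shortest violation was known.

Cycles in welfare comparisons go back to Scitovsky (1941). They also arise for nontransitive dice (Usiskin, 1964; Vuksanovic and Hildebrand, 2020) and for counterfactual harm (Sawant and Stensrud, 2025; Koch, Imai and Strzalecki, 2026).

The proof borrows two classical ideas. One is the link between $n$-cyclic monotonicity of a linear map and the angle $\pi/n$ (Asplund, 1970). The other is Schoenberg's (1938) theorem on conditionally positive definite functions. Together they control the *sum* of the improvements around a cycle. With quasi-linear transfers that would be enough, as in Rochet (1987). Here a transfer is itself a gain or a loss, and the main step is to construct monotone policies for which *each* improvement is positive.

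Section 2 sets out the model. Section 3 gives the criteria, and Section 4 applies them to standard specifications. Section 5 concludes. Proofs are in the Appendix.

## 2 Displacement and cycles

An individual has real-valued states $\zeta_0$ and $\zeta_1$ in two consecutive periods, such as earning capacity. The two states have the same marginal distribution. A *policy* is a bounded non-decreasing function $A$ that converts the state into an outcome, such as log income.

Policies do not alter the law of the states. When states are continuously distributed, a policy can produce any bounded distribution of outcomes, while mobility between ranks stays fixed.

**Definition 2.1 (Value function).** A *value function* is a continuous $v:\mathbb R\to\mathbb R$ with $v(0)=0$ and $v(x)/x^2\to0$ as $|x|\to\infty$. It is *S-shaped* if it is non-decreasing, convex on $(-\infty,0]$ and concave on $[0,\infty)$.

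If $A$ is in force in the first period and $B$ in the second, the social value of the resulting gains and losses is
$$W(B|A)=\mathrm E\big[v\big(B(\zeta_1)-A(\zeta_0)\big)\big].$$
An experiment that assigns people either to the reform or to a continuation of $A$, and records their changes, identifies
$$D(B|A)=W(B|A)-W(A|A).$$

**Definition 2.2 (Displacement).** Policy $B$ *displaces* $A$ if $D(B|A)>0$. A *cycle of length $n$* is a sequence $A_0,\dots,A_n=A_0$ in which each policy displaces the previous one. A member of a menu of policies is *stable* if no member displaces it.

Firpo et al. (2020) call $v$ loss-averse if its slope at $-x$ is at least its slope at $x$, for every $x>0$. This does not exclude even a direct reversal.

**Example 2.3.** Let the states be independent and let $v(x)=\min\{x,2x+1\}$. Under $A$, outcomes are $\pm1$ with equal probability. Under $B$, they are $-2,0,2$ with probabilities $1/8,3/4,1/8$. Then
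$$W(A|A)=-\tfrac14,\qquad W(B|B)=-\tfrac{15}{64},\qquad W(B|A)=W(A|B)=-\tfrac18 .$$
Each policy displaces the other. The same is true after a slight smoothing of the kink in $v$.

A single cycle has global consequences, much as in McKelvey's (1976) theorem on majority voting.

**Proposition 2.4.** *Suppose that $v$ is strictly increasing and that a cycle exists. Then any policy can be reached from any other by finitely many displacements.*

The remaining results use two assumptions on mobility.

**A1** The states $\zeta_0,\zeta_1$ are i.i.d. conditionally on some random element $S$.

**A2** The pair $(\zeta_0,\zeta_1)$ has a smooth density $p$ which, together with all its derivatives, decreases faster than any power. Moreover, $\kappa:=\int p(s,s)\,ds>0$.

Both hold for Gaussian states with any correlation in $[0,1)$. They also hold when $\zeta_t=S+\varepsilon_t$, where $S$ has finite moments of all orders and the $\varepsilon_t$ are i.i.d., independent of $S$, with a density that is smooth and rapidly decreasing in the same sense.

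## 3 Criteria for the absence of cycles

### 3.1 The case of general value functions

A continuous $w:\mathbb R\to\mathbb C$ with $w(0)=0$ is a *Lévy exponent* if $e^{tw}$ is a characteristic function for every $t>0$. Equivalently, $e^w$ is the characteristic function of an infinitely divisible law. For $n\ge2$, let $c_n=\cot(\pi/n)$ and
$$w_n(x)=v(x)+v(-x)+ic_n\{v(x)-v(-x)\}. \tag{1}$$

**Theorem 3.1.** *Assume A1–A2. For any value function $v$ and any $n\ge2$, the following are equivalent:*

1. *There is no cycle of length $n$.*
2. *Every non-empty menu of at most $n$ policies has a stable member.*
3. *The function $w_n$ is a Lévy exponent.*

*That 3 implies 1 and 2 requires only A1. That 1 implies 3 requires only A2. When 3 fails, the cycle can be built from policies that take finitely many values.*

Write $N(v)$ for the least $n$ at which condition 3 fails, with $N(v)=\infty$ if it never does. This is the length of the shortest cycle. It is the same for every law of the states that satisfies A1–A2. It is also unchanged when a linear function is added to $v$, because that only translates the infinitely divisible law.

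The real part of (1) measures aversion to symmetric bets. The imaginary part measures the value of the spread between a loss and an equal gain, and its weight grows with $n$. Letting $n$ grow identifies the value functions that rank all policies consistently.

**Corollary 3.2.** *Assume A1–A2. There is no cycle of any length if and only if $v(x)=ax-h(x)$, where $a\in\mathbb R$, $h$ is even and $-h$ is a Lévy exponent. In that case $D(B|A)\le\Phi(B)-\Phi(A)$, where*
$$\Phi(A)=a\,\mathrm E[A(\zeta_0)]-\tfrac12\mathrm E\big[h\big(A(\zeta_1)-A(\zeta_0)\big)\big].$$
*An S-shaped $v$ has this form if and only if it is linear on gains and on losses, and at least as steep on losses.*

Suppose the slopes are $1$ on gains and $\lambda\ge1$ on losses. With independent states and positive outcomes, $\Phi$ is proportional to the mean times $1-\frac{\lambda-1}{\lambda+1}\mathrm{Gini}$. The absence of cycles in this special case is Freeman's (2013) result. For the related link with rank-dependent utility, see Masatlioglu and Raymond (2016).

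References may also adapt gradually. Suppose a share $r(1-r)^m$ of people take their reference from the policy in force $m$ decisions before the incumbent, where $0<r\le1$. Let pairs of states have the same law at every lag.

**Proposition 3.3.** *Assume A1–A2. There is no $n$-periodic sequence of policies such that*
$$\sum_{m\ge0}r(1-r)^m\{W(A_{j+1}|A_{j-m})-W(A_j|A_{j-m})\}>0\quad\text{for all }j$$
*if and only if (1), with $c_n$ replaced by $rc_n/(2-r)$, is a Lévy exponent.*

Slow adaptation can therefore lengthen cycles. It does not enlarge the class of value functions that avoid them altogether.

### 3.2 The case of S-shaped value functions

Let $v$ be S-shaped. For $x\ge0$ put $g_+(x)=v(x)$ and $g_-(x)=-v(-x)$. By concavity,
$$g_\pm(x)=b_\pm x+\int_{(0,\infty)}\min\{x,t\}\,\mu_\pm(dt),$$
where $b_\pm\ge0$ and the measures $\mu_\pm=-g_\pm''$ integrate $\min\{1,t\}$. For $\operatorname{Re}s\ge0$ and real $\xi$, define
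$$\phi_\pm(s)=b_\pm+\int(1-e^{-st})\,\mu_\pm(dt),$$
$$\Delta_n(\xi)=\operatorname{Re}(\phi_--\phi_+)(i\xi)+c_n\operatorname{Im}(\phi_-+\phi_+)(i\xi).$$

**Theorem 3.4.** *Assume A1–A2 and let $v$ be S-shaped.*

1. *There is no cycle of length $n$ if and only if $\Delta_n(\xi)\ge0$ for all $\xi\ne0$.*
2. *If there is no cycle of length $n\ge3$, then $g(x)=v(x)-v(-x)$ satisfies*
$$g(tx)\ge(1-e^{-1})\,t^{1-2/n}g(x)\qquad\text{for all }x>0,\ t\ge1. \tag{2}$$
*The exponent $1-2/n$ cannot be increased.*

Inequality (2) does not involve the relative weight of losses and gains. Every non-zero S-shaped value function that is bounded or grows logarithmically therefore has a cycle of length three. This includes the exponential specification of Köbberling and Wakker (2005), whatever its coefficient of loss aversion.

### 3.3 The case of partially-identified mobility

Without panel data, $p$ is not identified. A cautious planner might require $D(B|A)>0$ for every $p$ in a set $\mathcal P$. She might also require that several value functions agree.

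Say that $\mathcal P$ satisfies A2 *uniformly* if the decay bounds on $p$ and its derivatives are uniform over $\mathcal P$ and $\kappa$ is bounded away from zero. Standard Gaussian states with correlation in $[0,\bar\rho]$, where $\bar\rho<1$, are an example.

**Theorem 3.5.** *Let $\mathcal P$ satisfy A2 uniformly. Consider finitely many S-shaped value functions, all of which have $\Delta_n(\xi)<0$ at a common $\xi\ne0$. Then a single sequence of $n$ policies is a cycle for all of these value functions and all $p\in\mathcal P$.*

If some member of $\mathcal P$ also satisfies A1, a cautious planner with one S-shaped $v$ thus has shortest cycle exactly $N(v)$.

The dominance criterion of Firpo et al. (2020) requires agreement over a class that includes $v(x)=x$, so it never approves a fall in the mean. Theorem 3.5 shows that agreement among several value functions does not by itself give such protection against cycles.

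## 4 Illustration

### 4.1 Power value functions

Let $v(x)=x^\alpha$ for $x\ge0$ and $v(x)=-\lambda|x|^\alpha$ for $x<0$, with $0<\alpha<1$ and $\lambda>1$. Then $w_n$ has the form of the exponent of an $\alpha$-stable law. Theorem 3.1 asks that its skewness parameter be at most one.

**Corollary 4.1.** *Under A1–A2, the shortest cycle has length*
$$N(v)=\Big\lfloor\frac\pi\vartheta\Big\rfloor+1,\qquad\text{where }\ \vartheta=\arctan\Big(\frac{\lambda+1}{\lambda-1}\cot\frac{\pi\alpha}2\Big).$$
*In particular, $N(v)\le\lceil2/(1-\alpha)\rceil$ for every $\lambda$.*

| | $\lambda=1.5$ | $\lambda=2.25$ | $\lambda=5$ | $\lambda=100$ |
|---|---|---|---|---|
| $\alpha=0.50$ | 3 | 3 | 4 | 4 |
| $\alpha=0.70$ | 3 | 4 | 5 | 7 |
| $\alpha=0.88$ | 5 | **7** | 12 | 17 |
| $\alpha=0.95$ | 9 | 16 | 27 | 40 |

*Table 1: Length of the shortest cycle. The bold entry uses the value function estimated by Tversky and Kahneman (1992).*

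The seven policies can be written down. For a sufficiently small $\eta>0$, let $A_j(\zeta)$ be the solution $z$ of
$$z+\frac\eta2\sin\Big(\frac z\eta-\frac{2\pi j}7\Big)=\zeta, \tag{3}$$
truncated far out in the tails. Outcomes bunch near evenly spaced points, and each reform moves these points up by one seventh of the spacing. Many people receive small gains, to which they are very sensitive, while fewer people bear larger losses. After seven reforms the original schedule is restored.

Mobility is what makes the cycle so short. Suppose instead that $\zeta_1=\zeta_0$, with a continuous distribution. A cycle of length $n$ then exists exactly when some $x_1,\dots,x_n$ with zero sum have $\sum_jv(x_j)>0$. Necessity follows by adding the improvements. For sufficiency, rotate the $x_j$ among $n$ equal, widely separated rank classes.

For power functions the best choice is one loss and $n-1$ equal gains, so the condition is $(n-1)^{1-\alpha}>\lambda$. At the Tversky–Kahneman estimates, the shortest cycle thus has length 862 at Gaussian correlation one, and length 7 at every correlation in $[0,1)$.

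### 4.2 Personal equilibrium

In Kőszegi and Rabin (2007), an agent with linear consumption utility and gain–loss function $u$ who expects lottery $G$ values lottery $H$ at
$$U(H|G)=\iint\{y+u(y-x)\}\,H(dy)\,G(dx).$$
A member $G$ of a menu is a *personal equilibrium* if $U(G|G)\ge U(H|G)$ for every $H$ in the menu. Randomization over the menu is not allowed.

**Corollary 4.2.** *Let $u$ be a value function. Every non-empty menu of at most $n$ bounded lotteries has a personal equilibrium if and only if $n<N(u)$. If $u$ is any positive multiple of the Tversky–Kahneman function, every menu of six lotteries has a personal equilibrium, and some menu of seven finitely supported lotteries has none.*

## 5 Conclusion

Under A1–A2, whether gain–loss comparisons rank policies consistently is a property of the value function alone, and Theorem 3.1 identifies that property for every menu size. Among S-shaped functions, loss aversion can lengthen cycles, but any diminishing sensitivity makes some cycle possible.

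The results have limits. They allow all bounded monotone schedules, and the shortest cycles constructed here use oscillating schedules with small improvements. Restricted families of policies may have longer cycles or none. Assumption A2 excludes a positive mass of people whose state never changes. Exact criteria for those cases, and for policies that alter mobility, remain open.

## Appendix: Proof of results

### A.1 Results in Section 2

**Proof of Proposition 2.4.** If $B>A$ everywhere, then $B$ displaces $A$. Adding the same constant to two policies leaves $D$ unchanged.

Let $A_0,\dots,A_n=A_0$ be a cycle. By continuity, $A_0-\epsilon$ displaces $A_{n-1}$ for some $\epsilon>0$. Hence $A_0+t$ leads to $A_0+t-k\epsilon$ for all real $t$ and all integers $k\ge1$. Given policies $A$ and $B$, choose $t$ with $A_0+t>A$, and then $k$ with $A_0+t-k\epsilon<B$. ∎

### A.2 Two lemmas

The Bochner–Schoenberg theorem is used in the following form (Berg and Forst, 1975, §7). Let $w$ be continuous, with $w(0)=0$ and $w(-x)=\overline{w(x)}$. Then $w$ is a Lévy exponent if and only if
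$$\iint w(y-x)\,\sigma(dy)\,\bar\sigma(dx)\ge0 \tag{4}$$
for every finitely supported complex measure $\sigma$ of total mass zero. By discretization, (4) then holds for all compactly supported $\sigma$ of mass zero.

Let $\Psi$ be the set of smooth $\psi\ge0$ with compact support in $\mathbb R\setminus\{0\}$. Write $\hat\psi(x)=\int\psi(\xi)e^{-i\xi x}d\xi$.

**Lemma A.1.** *Let $w$ be as above, with $w(x)=o(x^2)$. Then $w$ is a Lévy exponent if and only if $\int w\hat\psi\ge0$ for all $\psi\in\Psi$.*

*Proof.* Suppose $e^{tw}$ is the characteristic function of $\nu_t$. Since $\int\hat\psi=2\pi\psi(0)=0$,
$$\int\frac{e^{tw}-1}t\,\hat\psi=\frac{2\pi}t\int\psi\,d\nu_t\ge0 .$$
Because $\operatorname{Re}w\le0$, the integrand is dominated by $|w\hat\psi|$. Let $t\to0$.

Conversely, take $\sigma$ as in (4), and let $\tau$ be the image of $\sigma(dy)\bar\sigma(dx)$ under $y-x$. Then
$$m(\xi):=\int e^{i\xi x}\tau(dx)=\Big|\int e^{i\xi y}\sigma(dy)\Big|^2$$
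vanishes to second order at zero. So $\tau$ has zero mass and zero first moment.

Let $\chi$ be smooth, even, compactly supported, non-increasing in $|\xi|$ and equal to one near zero. Let $f$ be the rapidly decreasing function with $\int e^{i\xi x}f(x)dx=\chi(\xi)$, and put $f_t(x)=f(x/t)/t$. For $0<\epsilon<1<L$, the function $\psi(\xi)=m(\xi)\{\chi(\epsilon\xi)-\chi(L\xi)\}$ belongs to $\Psi$, and $\hat\psi=2\pi\,\tau*(f_\epsilon-f_L)$. Hence
$$\int w\,(\tau*f_\epsilon)\ge\int w\,(\tau*f_L).$$
As $\epsilon\to0$, the left side tends to the left side of (4). By Taylor's theorem, $|\tau*f_L(x)|\le CL^{-3}(1+|x|/L)^{-4}$. The right side is therefore at most $C\int L^{-2}|w(Ly)|(1+|y|)^{-4}dy$ in modulus. This tends to zero as $L\to\infty$, by dominated convergence. ∎

The second lemma constructs $n$ schedules whose successive improvements are almost equal. Let $K\subset\mathbb R\setminus\{0\}$ be compact, and take $\xi\in K$, $\eta\in(0,1]$ and $\delta=2\pi/n$. For $\theta\in\mathbb R$, let $T_\theta(\zeta)$ be the solution $z$ of
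$$\eta\Big\{z+\frac{\sin(\xi z+\theta)}{2\xi}\Big\}=\zeta .$$
Then $T_\theta$ is increasing and $2\pi$-periodic in $\theta$, and $T_\theta(\zeta)-\zeta/\eta$ is bounded.

These schedules are unbounded, so they must be converted into policies. Clip their values to $[-M,M]$ and round down to multiples of $1/M$. This gives policies with finitely many values. Under A2, each $W(T_{\theta'}|T_\theta)$ is the limit of its counterpart for these policies as $M\to\infty$, by dominated convergence. The convergence is uniform over any $\mathcal P$ satisfying A2 uniformly. So a cycle exists whenever $D(T_{(j+1)\delta}|T_{j\delta})>0$ for all $j$.

Define
$$P(s,t,a,b)=p\Big(s+\frac{\eta\sin a}{2\xi},\,t+\frac{\eta\sin b}{2\xi}\Big)\Big(1+\frac{\cos a}2\Big)\Big(1+\frac{\cos b}2\Big),$$
and expand it as $\sum_{k,l\in\mathbb Z}P_{kl}(s,t)e^{i(ka+lb)}$. By A2 and integration by parts in $(a,b)$, for each $m$ all derivatives of $P_{kl}$ in $(s,t,\xi)$ of order at most $m$ are bounded by
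$$C_m(1+|k|+|l|)^{-3}(1+|s|+|t|)^{-m}, \tag{5}$$
uniformly in $\xi\in K$ and $\eta\in[0,1]$.

Put $R_l(y)=\int P_{-l,l}(s,s+y)\,ds$, which also depends on $\xi$ and $\eta$. At $\eta=0$,
$$R_{\pm1}(0)=\kappa/16,\qquad R_l(0)=0\quad\text{for }|l|\ge2. \tag{6}$$

**Lemma A.2.** *Under A2, $D(T_{\theta+\delta}|T_\theta)=\eta J_\eta(\xi)+O(\eta^2)$, where*
$$J_\eta(\xi)=\sum_{l\ne0}(e^{il\delta}-1)\int v(x)R_l(\eta x)e^{il\xi x}\,dx .$$
*The error is uniform in $\theta$, in $\xi\in K$, and over any $\mathcal P$ satisfying A2 uniformly.*

*Proof.* The pair $(T_\theta(\zeta_0),T_{\theta'}(\zeta_1))$ has density $\eta^2P(\eta z,\eta z',\xi z+\theta,\xi z'+\theta')$ at $(z,z')$. Substituting $s=\eta z$ and $x=z'-z$ gives
$$W(T_{\theta'}|T_\theta)=\sum_{k,l}e^{i(k\theta+l\theta')}I_{kl}, \tag{7}$$
where
$$I_{kl}=\eta\int v(x)e^{il\xi x}\int P_{kl}(s,s+\eta x)\,e^{i(k+l)\xi s/\eta}\,ds\,dx .$$
If $k+l\ne0$, integrate by parts four times in $s$. Apply (5) with $m=6$, together with
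$$(1+|s|+|s+\eta x|)^{-6}\le(1+|s|)^{-2}(1+\eta|x|)^{-4}.$$
This yields
$$\sum_{k+l\ne0}|I_{kl}|\le C\eta^5\int\frac{1+x^2}{(1+\eta|x|)^4}\,dx=O(\eta^2).$$
The terms with $k=-l$ contribute exactly $\eta J_\eta(\xi)$ to $W(T_{\theta+\delta}|T_\theta)-W(T_\theta|T_\theta)$. ∎

### A.3 Results in Section 3

The following identity is used repeatedly:
$$e^{i\beta}-1=-2\sin^2(\beta/2)\{1-i\cot(\beta/2)\},\qquad\beta\notin2\pi\mathbb Z. \tag{8}$$

**Proof of Theorem 3.1.**

*3 implies 2.* For a compactly supported complex measure $\sigma$ of mass zero, let
$$q(\sigma)=\iint v(y-x)\,\sigma(dy)\,\bar\sigma(dx).$$
For $w=w_n$, the left side of (4) equals $2\operatorname{Re}\{(1+ic_n)q(\sigma)\}$. Also $q(\bar\sigma)=\overline{q(\sigma)}$. Applying (4) to $\sigma$ and to $\bar\sigma$ gives
$$c_n|\operatorname{Im}q(\sigma)|\le\operatorname{Re}q(\sigma). \tag{9}$$

A menu of at most $n$ policies with no stable member contains a cycle $A_0,\dots,A_m=A_0$ with $2\le m\le n$. Condition on $S$, and let $G_j$ be the conditional law of $A_j(\zeta_0)$. Write
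$$G_j=\sum_{k=0}^{m-1}e^{2\pi ijk/m}\sigma_k .$$
Each $\sigma_k$ with $k\neq0$ has mass zero. Since the $G_j$ are real, orthogonality of the exponentials gives
$$\sum_{j=0}^{m-1}\iint v(y-x)\,(G_{j+1}-G_j)(dy)\,G_j(dx)=m\sum_{k=1}^{m-1}(e^{2\pi ik/m}-1)\,q(\sigma_k). \tag{10}$$
By (8), the $k$th summand on the right has real part
$$-2\sin^2(\pi k/m)\{\operatorname{Re}q(\sigma_k)+\cot(\pi k/m)\operatorname{Im}q(\sigma_k)\}.$$
This is non-positive by (9), because $|\cot(\pi k/m)|\le c_n$. By A1, the expectation of the left side of (10) is $\sum_jD(A_{j+1}|A_j)$, which is positive. This is a contradiction.

*2 implies 1.* The policies of a cycle form a menu with no stable member.

*1 implies 3.* Fix $\psi\in\Psi$ and let $K$ be its support. For each $\xi\in K$ and each $\eta$, some $D(T_{(j+1)\delta}|T_{j\delta})$ is non-positive, since otherwise there would be a cycle of finitely valued policies. Lemma A.2 then gives $J_\eta(\xi)\le C\eta$ on $K$. Therefore
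$$\limsup_{\eta\to0}\int\psi(\xi)J_\eta(\xi)\,d\xi\le0. \tag{11}$$

By (5) and four integrations by parts in $\xi$,
$$\Big|\int\psi(\xi)R_l(\eta x)e^{il\xi x}d\xi\Big|\le C|l|^{-3}(1+|x|)^{-4}\qquad(l\ne0),$$
uniformly in $\eta$. Dominated convergence in $(l,x)$, with (6) and (8), gives
$$\lim_{\eta\to0}\int\psi J_\eta=\frac\kappa8\operatorname{Re}\Big\{(e^{-i\delta}-1)\int v\hat\psi\Big\}=-\frac\kappa8\sin^2(\pi/n)\int w_n\hat\psi .$$
The last step uses
$$\int w_n\hat\psi=2\operatorname{Re}\Big\{(1+ic_n)\int v\hat\psi\Big\}, \tag{12}$$
which holds because $\hat\psi(-x)=\overline{\hat\psi(x)}$. By (11), $\int w_n\hat\psi\ge0$. Lemma A.1 completes the proof. ∎

**Proof of Corollary 3.2.** If $v(x)=ax-h(x)$ as stated, then $w_n(x)=-2h(x)+2ic_nax$ is a Lévy exponent for every $n$.

Conversely, suppose every $w_n$ is a Lévy exponent, and put $h=-w_2/2$. As $n\to\infty$, the characteristic functions $e^{w_n/c_n}$ converge to the continuous function $\exp(i\{v(x)-v(-x)\})$. This limit is a characteristic function of modulus one, so it belongs to a point mass. By continuity, $v(x)-v(-x)=2ax$ for some $a$.

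Next apply (4) to $-h$, with $\sigma$ the difference between the conditional laws of $B(\zeta_0)$ and $A(\zeta_0)$ given $S$. Taking expectations,
$$2\,\mathrm E\,h(B(\zeta_1)-A(\zeta_0))\ge\mathrm E\,h(A(\zeta_1)-A(\zeta_0))+\mathrm E\,h(B(\zeta_1)-B(\zeta_0)).$$
This rearranges to $D(B|A)\le\Phi(B)-\Phi(A)$.

Finally, let $v$ be S-shaped. The sum $g_++g_-$ of two concave functions is linear only if both are. In that case $-h(x)=-(b_--b_+)|x|/2$, which is a Lévy exponent exactly when $b_-\ge b_+$. ∎

**Proof of Proposition 3.3.** Define
$$H(z)=(z-1)\sum_{m\ge0}r(1-r)^mz^m=\frac{r(z-1)}{1-(1-r)z}.$$
Then
$$-\frac1{H(e^{i\beta})}=\frac1r-\frac12+\frac i2\cot(\beta/2).$$
So $H(e^{i\beta})$ is a negative multiple of $1-i\frac r{2-r}\cot(\beta/2)$. This takes the place of (8).

In (10), taken over one period, replace the reference $G_j$ by the stated mixture of its lags. The factor $e^{ik\delta}-1$ becomes $H(e^{ik\delta})$, and sufficiency follows as before.

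For necessity, take $A_j=T_{j\delta}$ and use (7). The terms with $k+l\ne0$ have bounded coefficients and still total $O(\eta^2)$. The term with $k=-l$ has coefficient $H(e^{il\delta})$ in place of $e^{il\delta}-1$. The argument from (11) onward then applies with $rc_n/(2-r)$ in place of $c_n$. ∎

**Proof of Theorem 3.4.**

*Part 1.* For $\operatorname{Re}s>0$,
$$\int_0^\infty e^{-sx}g_\pm(x)\,dx=\phi_\pm(s)/s^2, \tag{13}$$
and $\phi_\pm$ is continuous up to the imaginary axis. Integrate (13) at $s=\epsilon+i\xi$ against $\psi\in\Psi$ and let $\epsilon\to0$. Combining gains and losses gives
$$\int v\hat\psi=\int\psi(\xi)\,\frac{\overline{\phi_-(i\xi)}-\phi_+(i\xi)}{\xi^2}\,d\xi .$$
By (12), $\int w_n\hat\psi=2\int\psi(\xi)\Delta_n(\xi)\xi^{-2}d\xi$. Since $\Delta_n$ is continuous, Lemma A.1 and Theorem 3.1 give the claim.

*Part 2.* Assume $v\not\equiv0$ and let $\phi=\phi_++\phi_-$. Part 1 at $\pm\xi$, together with $\operatorname{Re}\phi_+\ge0$, shows that the two harmonic functions $\operatorname{Re}\phi\pm c_n\operatorname{Im}\phi$ are non-negative on the imaginary axis. Since $|1-e^{-st}|\le\min\{2,|s|t\}$, we also have $\phi(s)=o(|s|)$ in the right half-plane.

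The Phragmén–Lindelöf principle states that a harmonic function on a half-plane is non-negative if it is continuous up to the boundary, non-negative there, and $o(|s|)$ at infinity. Hence $|\arg\phi|\le\pi/n$ in the open half-plane, where $\operatorname{Re}\phi>0$.

It follows that $\operatorname{Re}(\phi^{n/2})$ is non-negative and harmonic there. By its Poisson representation, $\phi(s)^{n/2}/s$ is non-increasing for real $s>0$. Thus
$$\phi(s/t)\ge t^{-2/n}\phi(s)\qquad(s>0,\ t\ge1).$$
The bounds $(1-e^{-1})\min\{1,y\}\le1-e^{-y}\le\min\{1,y\}$ give
$$(1-e^{-1})\,g(x)/x\le\phi(1/x)\le g(x)/x .$$
The last two displays imply (2).

For sharpness, let $v$ be zero on gains and $-|x|^{1-2/n}$ on losses. By (13), $\phi_+=0$ and $\phi_-(s)$ is a positive multiple of $s^{2/n}$. Hence $\Delta_n\ge0$, while $g(tx)=t^{1-2/n}g(x)$. ∎

**Proof of Theorem 3.5.** Fix the common $\xi$. The aim is to compute the limit of $J_\eta(\xi)$, uniformly over $\mathcal P$.

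For a smooth, rapidly decreasing $R$, let $\|R\|=\max_{j\le3}\sup_y(1+|y|)^3|R^{(j)}(y)|$. For $|\omega|\ge|\xi|$ and $t\ge0$, put
$$F(t)=\int_t^\infty(x-t)R(\eta x)e^{i\omega x}dx .$$
One integration by parts gives $|F'(t)|\le C\|R\|$. Three integrations by parts give
$$\big|F(t)+R(\eta t)e^{i\omega t}/\omega^2\big|\le C\eta\|R\|,$$
where $C$ depends only on $\xi$. Since $\min\{x,t\}=x-(x-t)^+$,
$$\int_0^\infty g_\pm(x)R(\eta x)e^{i\omega x}dx=b_\pm F(0)+\int\{F(0)-F(t)\}\,\mu_\pm(dt).$$
By the two bounds, this differs from $-R(0)\phi_\pm(-i\omega)/\omega^2$ by at most
$$C\|R\|\Big(b_\pm\eta+\int\min\{1,\,t,\,\eta(1+t)\}\,\mu_\pm(dt)\Big).$$
The bracket tends to zero with $\eta$, by dominated convergence. Combining gains and losses,
$$\int v(x)R(\eta x)e^{i\omega x}dx=R(0)\,\frac{\phi_-(i\omega)-\phi_+(-i\omega)}{\omega^2}+o(1)\|R\|,$$
uniformly in $R$ and $|\omega|\ge|\xi|$.

By (5), $\|R_l\|\le C|l|^{-3}$. Each $R_l(0)$ converges to its value in (6), uniformly over $\mathcal P$. With (8), it follows that
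$$J_\eta(\xi)\to-\frac\kappa4\sin^2(\pi/n)\,\frac{\Delta_n(\xi)}{\xi^2},$$
uniformly over $\mathcal P$. The limit is positive and bounded away from zero, over $\mathcal P$ and over the finitely many value functions.

By Lemma A.2, for a small enough $\eta$ all the improvements $D(T_{(j+1)\delta}|T_{j\delta})$ have a common positive lower bound. Clipping and rounding with a large enough $M$ gives the common cycle. ∎

### A.4 Results in Section 4

**Proof of Corollary 4.1.** By (13), $\phi_+(s)=\Gamma(1+\alpha)s^{1-\alpha}$ and $\phi_-=\lambda\phi_+$. So $\Delta_n(\xi)$ has the sign of
$$(\lambda-1)\sin\frac{\pi\alpha}2+\operatorname{sgn}(\xi)\,c_n(\lambda+1)\cos\frac{\pi\alpha}2 .$$
It is non-negative for all $\xi\ne0$ exactly when $c_n\tan\vartheta\le1$, that is, when $n\le\pi/\vartheta$. The upper bound on $N(v)$ follows from $\vartheta>\pi(1-\alpha)/2$.

When $n>\pi/\vartheta$, the proof of Theorem 3.5 applies with $\xi=-1$. Since $v$ is homogeneous, the schedules $T_{j\delta}$ may be multiplied by $\eta$. For $n=7$ this gives (3). ∎

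**Proof of Corollary 4.2.** Take independent standard normal states. Every bounded lottery is then the outcome distribution of a policy. With $v(x)=x+u(x)$, the quantity $D$ equals $U(H|G)-U(G|G)$, so stable policies are exactly personal equilibria. Since $N(v)=N(u)$, Theorem 3.1 gives the first claim.

For $\alpha=0.88$ and $\lambda=2.25$,
$$\tan(\pi/7)<0.482<0.495<\tan\vartheta<0.497<0.577<\tan(\pi/6).$$
Multiplying $u$ by a positive constant does not change $N(u)$, so $N(u)=7$. ∎
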